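# The Trade-off between Dummies and Accuracy in Differentially Private Oblivious Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sampling design is oblivious if it decides, without reading the data, how often each individual appears and which dummies are added. Bell polynomial sampling, including quasi-multinomial sampling, is of this kind. We determine how accurate an oblivious design can be under pure $\epsilon$-differential privacy. Let $n$ individuals lie in $J$ cells, where $4\le J\le n\le e^J$, and allow an average of $d\ge1$ dummy records per cell in the published file. Up to factors depending only on $\epsilon$, the minimax mean squared error per cell is $1+(n/J)e^{-2\epsilon d/J}$. The lower bound permits any dependence, any multiplicities and any estimator. A design with a fixed sample size attains it. In the same range, the number of dummies per cell needed to reach the error of the discrete Laplace mechanism is $J\log(n/J)/(2\epsilon)+O(J)$. Without replacement, the leading term doubles.

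*Keywords: Dummy records, Histogram publishing, Minimax risk, Quasi-multinomial distribution*

## 1 Introduction

A sample is a convenient form of published microdata. Its frequencies are nonnegative integers, its size can be announced beforehand, and the selection needs no access to confidential attributes. Pure differential privacy (Dwork et al., 2006) forces one modification: dummies must be mixed with the real records.

The number of dummies depends on the design. For the Dirichlet-multinomial design of Machanavajjhala et al. (2008), it is proportional to the sample size. Hoshino (2023) studies the much wider family of Bell polynomial designs and finds that quasi-multinomial sampling needs only a bounded number per cell when $\epsilon>1$. He also observes that its variance is usually larger than that of discrete Laplace noise, which does not grow with the frequency of a cell.

We ask whether a better design can close this gap, and at what cost in dummies. We admit every design that ignores the data when it selects records, and we call such designs oblivious.

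The closest earlier work considers particular oblivious designs. Murakami et al. (2025) combine Bernoulli sampling with independent dummy counts. Their purely private protocol discards a constant fraction of the records, so its variance also grows with the frequency. Under approximate differential privacy no record needs to be discarded, and $O(\epsilon^{-1}\log n)$ dummies per cell suffice (Allen et al., 2019). For a single sum, Ghazi et al. (2020, 2024) obtain pure privacy and bounded error from anonymous messages. We know of no published lower bound on dummies that covers all oblivious designs for a table.

The present article determines the whole trade-off for $4\le J\le n\le e^J$. Write $\mu=n/J$. With $d\ge1$ dummy records per cell, the best mean squared error per cell is

$$1+\mu\exp(-2\epsilon d/J),$$

up to factors depending only on $\epsilon$. The natural unit for the dummies of *one* cell is therefore the number of *all* cells. Until the file holds about $J^2$ dummies, no oblivious design improves on the order $\mu$, which a rescaled quasi-multinomial design already attains. After that the error falls exponentially. It reaches the discrete Laplace level at $J^2\log\mu/(2\epsilon)+O(J^2)$ dummies in total. If no individual may appear twice, the leading term is twice as large.

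Several tools are borrowed. Volume arguments for pure privacy, and noise whose density decays in a norm, are due to Hardt and Talwar (2010). Dharangutte et al. (2023) use such noise on a lattice with a fixed total. Restoring pure privacy by mixing with a rare input-independent output is a known device; see Balcer and Vadhan (2019). The new ingredients are a recursion that follows the dummy count of one cell down to zero, and the use of quasi-multinomial sampling as the rare branch of a mixture.

Section 2 fixes the model. Section 3 states the lower bounds. Section 4 constructs designs that meet them. Section 5 discusses the results. The proofs are given in the Appendix.

## 2 Preliminaries

The budget $\epsilon>0$ is fixed. The letters $c$ and $C$ denote positive constants that depend only on $\epsilon$ and may change between occurrences. For $z\in\mathbb N_0^J$ we write $|z|=\sum_jz_j$, and we put $\mathcal F_{n,J}=\{z\in\mathbb N_0^J:|z|=n\}$. The Poisson and binomial probability functions are $\mathrm{Po}(k;\lambda)$ and $\mathrm{Bi}(k;n,q)$. Most results assume

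$$4\le J\le n\le e^J. \tag{1}$$

### 2.1 Oblivious sampling and differential privacy

Individual $i\in[n]$ belongs to cell $x_i\in[J]$. The population frequencies are $\vec n\in\mathcal F_{n,J}$, and $\mu=n/J$.

**Definition 1** *An oblivious design is the law of a random vector $(X_1,\dots,X_n,D_1,\dots,D_J)$ of nonnegative integers. This law does not depend on the data and is invariant under permutations of the $X_i$. The published frequencies are*

$$m_j=D_j+\sum_{i:x_i=j}X_i,\qquad j\in[J].$$

*The dummy level of the design is $J^{-1}\sum_j\mathrm E(D_j)$. The design is without replacement if $X_i\le1$ for all $i$.*

The invariance is no restriction, because the individuals can be shuffled first. It makes the law of $\vec m$ depend on the data only through $\vec n$. No independence is assumed, and the size $|\vec m|$ may be random.

**Definition 2** *A design is $\epsilon$-DP if $\mathrm P(\vec m;\vec n)\le e^\epsilon\mathrm P(\vec m;\vec n')$ for every $\vec m$ whenever $\vec n'$ results from moving one individual of $\vec n$ to another cell.*

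The risk of a design with an estimator $\hat n=\hat n(\vec m)$ is

$$\max_{\vec n\in\mathcal F_{n,J}}\frac1J\sum_{j=1}^J\mathrm E(\hat n_j-n_j)^2 .$$

Our benchmark adds independent noise with probabilities proportional to $e^{-\epsilon|x|/2}$, $x\in\mathbb Z$, to every cell (Ghosh et al., 2012). This discrete Laplace mechanism is $\epsilon$-DP but is not an oblivious design. Its risk is

$$v_\epsilon=2e^{-\epsilon/2}/(1-e^{-\epsilon/2})^2 .$$

### 2.2 Bell polynomials

Let $w_1>0$ and $w_2,w_3,\ldots\ge0$. Define $B_k(\lambda)$ by $\sum_kB_k(\lambda)z^k/k!=\exp(\lambda\sum_iw_iz^i/i!)$. Given dummy weights $\gamma_j>0$, put $\lambda_j=n_j+\gamma_j$ and $N=\sum_j\lambda_j$. Bell polynomial sampling of size $m$ has the law

$$\mathrm P(\vec m;\vec n)=\binom m{\vec m}\frac{\prod_jB_{m_j}(\lambda_j)}{B_m(N)} . \tag{2}$$

It is oblivious. To see this, apply (2) to $n+J$ units with weights $1,\dots,1,\gamma_1,\dots,\gamma_J$. Then merge the units of each cell, using $B_k(\lambda+\lambda')=\sum_i\binom kiB_i(\lambda)B_{k-i}(\lambda')$. The dummy level is $m\sum_j\gamma_j/(JN)$.

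By Hoshino (2023, Proposition 1), with $\pi_j=\lambda_j/N$, we have $\mathrm E(m_j)=m\pi_j$ and $\mathrm V(m_j)=m\pi_j(1-\pi_j)\phi$, where

$$\phi=1+\sum_{k=2}^m(k-1)\binom{m-1}{k-1}\frac{Nw_kB_{m-k}(N)}{B_m(N)} . \tag{3}$$

We use the choice

$$\theta=4/\epsilon,\qquad \gamma_j=\theta,\qquad w_i=(\theta i)^{i-1},\qquad B_k(\lambda)=\lambda(\lambda+\theta k)^{k-1}.$$

This rescales the quasi-multinomial distribution of Consul and Mittal (1977), and we call it QM sampling. Let $G(z)$ be the probability of $z$ under QM sampling of size $|z|$.

**Proposition 1** *QM sampling has the following properties.*

*(a) It is $\epsilon/2$-DP at every size.*

*(b) If $0<\beta\le1$ and $z_j\le2n_j$ for all $j$, then $G(z)\ge C^{-J}\prod_j\mathrm{Po}(z_j;\beta n_j)$.*

*(c) If $4\le J\le n$, then at size $\lceil N/(20\theta)\rceil$ its dummy level is at most 1, and an unbiased linear estimator has risk at most $C\mu$.*

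## 3 Limits of Oblivious Sampling

### 3.1 Arbitrary designs

**Theorem 1** *Let $J\ge4$, $n\ge1$ and $d\ge0$. For every $\epsilon$-DP oblivious design with dummy level at most $d$, the risk $R$ of any estimator satisfies*

$$1+R\ge c\,\mu\,\{(1+d)e^{\epsilon d}\}^{-2/(J-2)}. \tag{4}$$

*Under (1), it satisfies*

$$R\ge c\,(1+\mu e^{-2\epsilon d/J}). \tag{5}$$

The idea of the proof is as follows. A design can hide an arrival in a cell by giving that cell one dummy fewer. Each such step may be $e^\epsilon$ times rarer than the last, so the dummies are exhausted with probability of about $e^{-\epsilon d}$. From then on the arrival must be omitted. An oblivious design cannot target that individual, so it must omit a constant fraction of the whole population, which perturbs every cell by about $\sqrt\mu$. The perturbed file imitates one of accuracy $\sqrt R$ with probability at most about $(R/\mu)^{J/2}$. Comparing the two probabilities suggests (5).

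Taking $d=n/J$ in (5) gives a simple consequence.

**Corollary 1** *Let $J\ge4$ and $J\le n\le J^2$. Every $\epsilon$-DP oblivious design with at most $n$ dummy records in expectation has risk at least $c\mu$.*

In this range, Proposition 1(c) is optimal in order, even against designs that publish as many dummies as there are individuals.

### 3.2 Sampling without replacement

Hoshino (2023) finds that simple random sampling needs fewer dummies with replacement than without. The next theorem is the basis for a corresponding statement about optimal designs.

**Theorem 2** *Assume (1). If an $\epsilon$-DP oblivious design without replacement has dummy level $d$, and some estimator has risk $R$, then*

$$d\ge\frac J\epsilon\log\mu-CJ\log(2+R).$$

With replacement, duplicated records can compensate on average for omitted ones, leaving an error of order $\sqrt\mu$ in a cell. Without replacement, the dummies must make up the omitted counts, which are uncertain on the scale $\mu$.

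## 4 Guarded Sampling

Our designs have two branches. The regular branch is accurate, but its privacy fails when some cell receives no dummy. A rarely used guard covers those outputs.

Take integers $a\ge1$, $s\ge0$ and $0\le r\le n/2$. Put $T=J(a+s)$ and $m=n-r+T$. For $D\in\mathcal F_{T,J}$ define

$$\Delta(D)=\sum_j\max(a-D_j,0),\qquad p(D)\propto e^{-\epsilon\Delta(D)}. \tag{6}$$

The *regular branch* draws a simple random sample of $n-r$ individuals without replacement and adds an independent dummy vector $D$ with law $p$. Let $M_{\vec n}(\vec m)$ be the probability that it publishes $\vec m$. Let $M^0_{\vec n}(\vec m)$ be the probability that it publishes $\vec m$ and $\min_jD_j=0$.

**Theorem 3** *Let $Q$ be an $\epsilon/2$-DP oblivious design of size $m$ such that*

$$M^0_{\vec n}(\vec m)\le\delta\,Q_{\vec n}(\vec m)\quad\text{for all }\vec n,\vec m. \tag{7}$$

*Suppose that $\eta=\delta/(e^{\epsilon/2}-1)\le1/2$. Then the oblivious design $(1-\eta)M+\eta Q$ is $\epsilon$-DP, has size $m$, and has dummy level at most $a+s+\eta m$. It admits an unbiased linear estimator with risk at most*

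$$\frac{r/J+\mathrm V_p(D_1)+\eta m^2}{(1-\eta)^2(1-r/n)^2}. \tag{8}$$

We call this mixture *guarded sampling*. A guard made of dummies alone requires $\epsilon a$ to be about $J\log\mu$ when $r=s=0$. A guard built on QM sampling stays within about $\sqrt{n_j}$ of each frequency, which halves the requirement.

**Theorem 4** *Assume (1). In each case below there is an $\epsilon$-DP oblivious design of fixed size and dummy level at most $d$, together with an unbiased linear estimator.*

*(i) If $d\ge1$, the risk is at most $C(1+\mu e^{-2\epsilon d/J})$.*

*(ii) If $d\ge J\log\mu/(2\epsilon)+CJ$, the risk is at most $v_\epsilon+1/n$.*

*(iii) If $d\ge J\log\mu/\epsilon+CJ$, the risk is at most $v_\epsilon+1/n$ and the design is without replacement.*

Theorems 1, 2 and 4 together give the main result.

**Corollary 2** *Assume (1). For $d\ge1$, the infimum $R(d)$ of the risk over all estimators and all $\epsilon$-DP oblivious designs of dummy level at most $d$ satisfies*

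$$c\,(1+\mu e^{-2\epsilon d/J})\le R(d)\le C\,(1+\mu e^{-2\epsilon d/J}).$$

*Let $d^*$ be the infimum of the dummy levels at which such a design attains risk at most $v_\epsilon+1/n$. Let $d^*_0$ be the same quantity for designs without replacement. Then*

$$\Big|d^*-\frac J{2\epsilon}\log\mu\Big|\le CJ,\qquad\Big|d_0^*-\frac J{\epsilon}\log\mu\Big|\le CJ .$$

*In particular, $d_0^*/d^*\to2$ as $\mu\to\infty$ within (1).*

## 5 Concluding Discussion

Under (1), sampling can be as accurate as discrete Laplace noise while keeping nonnegative frequencies, a fixed size and an unbiased linear estimator. The price is $J^2\log\mu/(2\epsilon)+O(J^2)$ dummies in total. For large $\mu$, this is a minority of the file only when $J$ is at most of order $\sqrt{\epsilon n/\log\mu}$. For finer tables, an agency that wants a better order than quasi-multinomial sampling must publish mostly dummies, let the selection depend on the data, or relax pure privacy.

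Three limitations remain. The constants depend on $\epsilon$ and have not been optimized, so we do not claim that guarded sampling is practical at moderate sizes. Outside (1), including the sparse case $n<J$, we have the lower bound (4) but no matching design. Finally, without replacement we have determined only the cost of bounded risk, not the entire curve.

## Appendix—Proofs

We use the standard bounds

$$\mathrm{Po}(k;\lambda)\le\lambda^{-1/2},\qquad\mathrm{Po}(k;k)\ge\frac1{e\sqrt k}\ \ (k\ge1),\qquad\mathrm{Bi}(k;n,k/n)\ge\frac1{n+1}. \tag{9}$$

Shannon entropy is denoted by $\mathrm H$. An integer random variable with $\mathrm E|Y|\le t$ has $\mathrm H(Y)\le2+\log(1+t)$.

### Proof of Proposition 1

(a) The function $B_k(\lambda)$ is nondecreasing in $\lambda$. For $\lambda\ge\theta$ and $k\ge1$,

$$\frac{B_k(\lambda+1)}{B_k(\lambda)}=\Big(1+\frac1\lambda\Big)\Big(1+\frac1{\lambda+\theta k}\Big)^{k-1}\le e^{2/\theta}=e^{\epsilon/2}.$$

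Moving one individual changes two factors of (2), in opposite directions. This proves (a).

(b) Put $\rho=\beta/(1+\beta\theta)$ and

$$f_\lambda(k)=\frac{\rho^kB_k(\lambda)}{k!}e^{-\rho(\lambda+\theta k)}=\frac\lambda{\lambda+\theta k}\,\mathrm{Po}\big(k;\rho(\lambda+\theta k)\big)\le1 .$$

Then $G(z)=\prod_jf_{\lambda_j}(z_j)/f_N(|z|)\ge\prod_jf_{\lambda_j}(z_j)$. The number $\rho(\lambda+\theta k)$ lies between $\beta\lambda$ and $k$, and $\mathrm{Po}(k;\cdot)$ is unimodal with mode $k$. Hence

$$f_{\lambda_j}(z_j)\ge\frac{\mathrm{Po}(z_j;\beta\lambda_j)}{1+2\theta}\ge\frac{e^{-\theta}}{1+2\theta}\,\mathrm{Po}(z_j;\beta n_j).$$

(c) Since $N\ge4\theta$, the dummy level is $\theta m/N\le1/20+1/4=0.3$. We have $NB_{m-k}(N)/B_m(N)\le N^{1-k}$ and $k^{k-1}/(k-1)!\le e^k$. So (3) gives

$$\phi\le1+\sum_{k\ge2}(k-1)e^k(0.3)^{k-1}\le C.$$

The unbiased estimator $Nm_j/m-\theta$ has risk at most $N^2\phi/(Jm)\le20\theta\phi(\mu+\theta)\le C\mu$. □

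### A lemma for the lower bounds

In the next two proofs the estimator is nonrandom, which loses nothing by convexity. We label the cells so that $\mathrm E(D_J)\le d$. Put

$$K=\#\{i:X_i=0\},\qquad\omega_\ell=\mathrm P(D_J=\ell),$$

and consider only $\ell$ with $\omega_\ell>0$. Let $U_j$ be the number of omitted individuals in cell $j$, so that $|U|=K$. For a vector $z$, write $z^\circ=(z_1,\dots,z_{J-2})$.

**Lemma 1** *Consider an $\epsilon$-DP oblivious design and random data, independent of $(X,D)$, with $n_J=0$. Let $A$ be an event determined by $(\vec n,\vec m^\circ,m_{J-1}+m_J)$ on which $n_{J-1}\ge n/2$. Suppose that $\mathrm E\{(K/n)^k1_A\}\le\kappa^k$ for some real $k\ge1$ and $\kappa>0$. Then*

$$\mathrm P(A,\ D_J\le\ell)\le(C\kappa)^ke^{\epsilon\ell}\qquad(\ell\in\mathbb N_0).$$

*Proof.* Fix the data $x$, and let $i$ be an individual of cell $J-1$. Move $i$ to cell $J$, keeping $(X,D)$. This leaves $(\vec m^\circ,m_{J-1}+m_J)$ unchanged and replaces $m_J=D_J$ by $D_J+X_i$. Apply privacy to the set of outputs that $A$ defines for the original $\vec n$. We obtain

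$$\begin{aligned}\mathrm P(A,D_J\le t\mid x)&\le e^\epsilon\,\mathrm P(A,D_J+X_i\le t\mid x)\\&\le e^\epsilon\{\mathrm P(A,D_J\le t-1\mid x)+\mathrm P(A,D_J\le t,X_i=0\mid x)\}.\end{aligned}$$

Average over the individuals of cell $J-1$. On $A$, the omitted fraction of them is at most $2K/n$. Now average over $x$ and use Hölder's inequality. With $F(t)=\mathrm P(A,D_J\le t)$ and $\kappa'=2e^\epsilon\kappa$, this gives

$$F(t)\le e^\epsilon F(t-1)+\kappa'F(t)^{1-1/k}.$$

Put $h=F^{1/k}$, and suppose that $h(t)\ge2\kappa'$. Since $(1-u)^{1/k}\ge1-2u/k$ for $0\le u\le1/2$, we get $h(t)\le e^{\epsilon/k}h(t-1)+2\kappa'/k$. It follows that

$$h(t)+2\kappa'/\epsilon\le e^{\epsilon/k}\{h(t-1)+2\kappa'/\epsilon\}.$$

If instead $h(t)<2\kappa'$, the left side is at most $2\kappa'(1+1/\epsilon)$. Induction from $h(-1)=0$ yields

$$h(\ell)\le2\kappa'(1+1/\epsilon)e^{\epsilon(\ell+1)/k}\le C\kappa e^{\epsilon\ell/k}.\qquad\square$$

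### Proof of Theorem 1

Put $k=(J-2)/2$. Place the individuals independently, each in cell $J-1$ with probability $1/2$ and otherwise uniformly in the cells $1,\dots,J-2$. Let $R_\ell$ be the conditional mean of $\|\hat n-\vec n\|_2^2/J$ given $D_J=\ell$. Then $\sum_\ell\omega_\ell R_\ell\le R$.

Fix $\ell$, and put $\rho^2=1+4R_\ell$. Define

$$\tilde n=\hat n(\vec m^\circ,\ m_{J-1}+m_J-\ell,\ \ell),$$

with $\tilde n=0$ if the middle argument is negative. Let

$$A=\{\|\tilde n^\circ-\vec n^\circ\|_2^2\le J\rho^2,\ n_{J-1}\ge n/2\}.$$

When $D_J=\ell$ we have $\tilde n=\hat n$. The event $n_{J-1}\ge n/2$ has probability at least $1/2$ and is independent of $D_J$. Markov's inequality therefore gives $\mathrm P(A,D_J=\ell)\ge\omega_\ell/4$.

Next condition on $(X,D)$ and on the cells of all individuals with $X_i\ge1$. This fixes $\vec m$, $\tilde n$ and $\vec n-U$, while $U$ is multinomial with $K$ trials. For $K\ge1$, represent $U$ as independent Poisson variables conditioned on their sum. By (9), each value of $U$ has probability at most

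$$e\sqrt K\,\{2(J-2)/K\}^k(2/K)^{1/2}\le4(2J/K)^k .$$

The event $A$ confines $U^\circ$, which determines $U$, to a ball of radius $\rho\sqrt J$ in dimension $2k$. The unit cubes centred at its lattice points lie in a ball of radius $\frac32\rho\sqrt J$. Comparing volumes shows that there are at most $(C\rho^2)^k$ such points. Hence

$$\mathrm E\{(K/n)^k1_A\}\le(C\rho^2/\mu)^k .$$

Lemma 1 now gives $1+4R_\ell\ge c\mu\,\omega_\ell^{1/k}e^{-\epsilon\ell/k}$. Averaging over $\ell$ and applying Jensen's inequality,

$$1+4R\ge c\mu\exp\{-(\mathrm H(D_J)+\epsilon d)/k\}.$$

Since $\mathrm H(D_J)\le2+\log(1+d)$, this proves (4).

For (5), we first note that $R\ge c$ when $n\ge J$. Take $\lfloor J/2\rfloor$ disjoint pairs of cells. Put one individual in each pair, choosing between the two cells by a fair coin, and fix all other individuals. Given $\vec m$ and the other coins, the odds of a coin lie in $[e^{-\epsilon},e^\epsilon]$. So each paired frequency has posterior variance at least $e^\epsilon/(1+e^\epsilon)^2$, and $R\ge c$.

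This proves (5) if $\mu e^{-2\epsilon d/J}\le1$. Otherwise (1) gives $d\le J^2/(2\epsilon)$. Then

$$(1+d)^{2/(J-2)}\le C,\qquad\frac{2\epsilon d}{J-2}\le\frac{2\epsilon d}J+4.$$

Now (5) follows from (4) and $R\ge c$. □

### Proof of Theorem 2

We may assume $\mu\ge2$ and $d\le J^2/\epsilon$, since the claim is otherwise trivial.

First let the individuals be independent and uniform over all $J$ cells. Given $(X,D)$ and the cells of the included individuals, the output is fixed and $U$ has total variance $K(1-1/J)$. Hence

$$\mathrm E(K)\le2JR. \tag{10}$$

This is a property of the design, so it holds for any data.

Now put $k=J-2$ and $\nu=\lfloor\mu/2\rfloor$. Let $n_1,\dots,n_k$ be independent and uniform on $\{0,\dots,\nu-1\}$, and put all remaining individuals in cell $J-1$. Then $n_{J-1}\ge n/2$ and $n_J=0$. Without replacement, $\vec m=\vec n-U+D$. Define

$$\xi=\vec m^\circ-\vec n^\circ=D^\circ-U^\circ,\qquad W=\lfloor D^\circ/\nu\rfloor,\qquad\zeta=\vec n^\circ-\lfloor\hat n^\circ\rfloor,$$

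where floors are taken coordinatewise.

*Step 1: $\xi$ has small conditional entropy.* The triple $(\vec m,\zeta,U^\circ)$ determines $(\vec n^\circ,D^\circ)$, and $\vec n$ is independent of $D$. Therefore

$$k\log\nu+\mathrm H(D^\circ\mid W,D_J)\le\mathrm H(\vec m\mid W,D_J)+\mathrm H(\zeta)+\mathrm H(U^\circ).$$

Given $W$, each coordinate of $\vec m^\circ$ takes at most $2\nu$ values. Also $m_J=D_J$ and $\mathrm E(m_{J-1})\le n+Jd\le C^J$. Hence $\mathrm H(\vec m\mid W,D_J)\le k\log\nu+CJ$.

We have $\mathrm E\|\zeta\|_1\le J(1+\sqrt R)$ and, by (10), $\mathrm E|U|\le2JR$. Subadditivity of entropy and concavity of the logarithm bound both $\mathrm H(\zeta)$ and $\mathrm H(U^\circ)$ by $CJ\log(2+R)$. Consequently

$$\mathrm H(\xi\mid W,D_J)\le\mathrm H(D^\circ\mid W,D_J)+\mathrm H(U^\circ)\le CJ\log(2+R). \tag{11}$$

*Step 2: a sparse set of likely values.* For each possible value $(w,\ell)$ of $(W,D_J)$, choose a most probable conditional value of $\xi$. Let $\Lambda_\ell$ collect these values over $w$, and put $A_\ell=\{\xi\in\Lambda_\ell\}$. The largest probability of a law is at least $e^{-\mathrm H}$. By Jensen's inequality,

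$$\mathrm P(A_\ell\mid D_J=\ell)\ge\exp\{-\mathrm H(\xi\mid W,D_J=\ell)\}. \tag{12}$$

The point chosen for $w$ lies in $\nu w+(-\nu,\nu)^k$. Given $D$, the vector $\xi$ lies in $D^\circ-[0,\nu)^k$. This box contains at most $3^k$ points of $\Lambda_\ell$.

*Step 3: omissions rarely hit that set.* Condition on $D$ and on $K\ge1$, and put $q=K/n$. The omitted set is uniform among sets of size $K$. It is therefore a Bernoulli sample of rate $q$ conditioned on an event of probability at least $1/(n+1)$. Since $\sum_{t\ge0}\mathrm{Bi}(u;t,q)=1/q$, each value of $U^\circ$ has probability at most $(n+1)(q\nu)^{-k}$. By Step 2 and (1),

$$\mathrm E\{(K/n)^k1_{A_\ell}\}\le(n+1)(3/\nu)^k\le(C/\mu)^k .$$

Lemma 1 gives $\omega_\ell\,\mathrm P(A_\ell\mid D_J=\ell)\le(C/\mu)^ke^{\epsilon\ell}$. Take logarithms, use (12), and average over $\ell$:

$$\epsilon d\ge(J-2)\log(\mu/C)-\mathrm H(D_J)-\mathrm H(\xi\mid W,D_J).$$

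The claim follows from (11), $\mathrm H(D_J)\le CJ$ and $\log\mu\le J$. □

### Proof of Theorem 3

Suppose that an individual moves from cell $k$ to cell $j$, and condition on the sampled set in the regular branch. If the individual is not sampled, nothing changes. Otherwise the output produced by $D$ is reproduced by lowering $D_j$ and raising $D_k$ by one. This is possible unless $D_j=0$, and it increases $\Delta$ by at most one. Hence $M_{\vec n}\le e^\epsilon M_{\vec n'}+M^0_{\vec n}$. Since $\delta+\eta=\eta e^{\epsilon/2}$,

$$(1-\eta)M_{\vec n}+\eta Q_{\vec n}\le(1-\eta)e^\epsilon M_{\vec n'}+\eta e^{\epsilon/2}Q_{\vec n}\le e^\epsilon\{(1-\eta)M_{\vec n'}+\eta Q_{\vec n'}\}.$$

The claims on the size and the dummy level are immediate.

For the mixture, $\mathrm E(m_j)=n_j\mathrm E(X_1)+\mathrm E(D_j)$ and $\mathrm E(X_1)\ge(1-\eta)(1-r/n)$. Thus $\{m_j-\mathrm E(D_j)\}/\mathrm E(X_1)$ is unbiased. In the regular branch, the number omitted from cell $j$ is hypergeometric with variance at most $rn_j/n$. Measuring deviations from the mean of that branch gives

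$$\mathrm V(m_j)\le rn_j/n+\mathrm V_p(D_1)+\eta m^2.$$

Averaging over $j$ proves (8). □

### Proof of Theorem 4

We first collect the properties of the law (6).

**Lemma 2** *Let $D$ have law $p$.*

*(a) $p(D)\le(1+s)^{1-J}e^{-\epsilon\Delta(D)}$.*

*(b) If $Js\ge a$, then $\mathrm P(\min_jD_j=0)\le C^J(1+s)e^{-\epsilon a}$.*

*(c) $\mathrm V_p(D_1)\le C(1+s)^2$.*

*(d) If $s=0$ and $Je^{-\epsilon a/2}<1$, then $\mathrm V_p(D_1)\le v_\epsilon/(1-Je^{-\epsilon a/2})$.*

*Proof.* Put $Z(t)=\sum_{D\in\mathcal F_{T,J}}e^{-t\Delta(D)}$. The vectors with $\Delta=0$ give

$$Z(\epsilon)\ge\binom{Js+J-1}{J-1}\ge(1+s)^{J-1},$$

which proves (a). On $\mathcal F_{T,J}$,

$$\sum_j|D_j-a|=2\Delta(D)+Js. \tag{13}$$

For $t=\epsilon/(2+s)$, it follows that

$$Z(t)\le e^{tJs/2}\Big(\sum_{i\in\mathbb Z}e^{-t|i|/2}\Big)^J\le\{C(1+s)\}^J.$$

Hence

$$\mathrm E\,e^{(\epsilon-t)\Delta}=Z(t)/Z(\epsilon)\le C^J(1+s). \tag{14}$$

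A zero coordinate forces $\Delta\ge a$, and $ta\le\epsilon J$ when $Js\ge a$. Markov's inequality now gives (b).

For (c), put $Y=D_1-a$. By (13), (14) and Jensen's inequality, $\mathrm E|Y|\le C(1+s)$. Products and convolutions of log-concave sequences are log-concave. So the law of $Y$ and its two tail functions are log-concave. With $l=\lceil4\mathrm E|Y|\rceil+1$ we have $\mathrm P(Y\ge-l)\ge3/4$ and $\mathrm P(Y\ge l)\le1/4$. Log-concavity gives $\mathrm P(Y\ge(2i-1)l)\le3^{-i}$ for $i\ge1$, and the same holds for $-Y$. Hence $\mathrm E(Y^2)\le Cl^2$.

For (d), (13) shows that $(D_j-a)_j$ is a vector of independent discrete Laplace variables conditioned on having sum zero and no coordinate below $-a$. Conditioning on the sum multiplies the law of one coordinate by an even function that is nonincreasing in the absolute value. The absolute value therefore becomes stochastically smaller. After this conditioning, the second moment is at most $v_\epsilon$, and the other condition fails with probability at most $Je^{-\epsilon a/2}$. This proves (d). □

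Let $b\ge1$ be a large constant, to be chosen last as a function of $\epsilon$. Until then, $C$ does not depend on $b$.

**Parameters for (i) and (ii).** Put $g=\epsilon d/J$. If $g<2b$, Proposition 1(c) gives risk at most $C\mu\le Ce^{4b}\mu e^{-2g}$, which proves (i). A design allowed at one value of $d$ is allowed at all larger values. We may therefore assume

$$2b\le g\le\tfrac12\log\mu+2b .$$

Define

$$\sigma=\sqrt\mu\,e^{2b-g}\in[1,\sqrt\mu],\qquad L=\lceil(g+2)/\epsilon\rceil,\qquad a=\lfloor d\rfloor-L-1 .$$

Then

$$L\ge2/\epsilon,\qquad a\le JL,\qquad L\le Cb(1+\log\mu).$$

Also $\epsilon a\ge gJ-g-2-3\epsilon$ and $g\le J/2+2b$. Hence $e^{-\epsilon a}\le(Ce^{b-g})^J$, or equivalently

$$e^{-\epsilon a}(\sqrt\mu/\sigma)^J\le(Ce^{-b})^J . \tag{15}$$

In particular, $a\ge1$ for large $b$. We shall take $s\le L$, so that by (1) both $1+s$ and $m$ are at most $(Cb)^J$. In each of two cases we construct a guard satisfying (7) with

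$$\delta=(Cb^3e^{-b})^J. \tag{16}$$

Both guards add a QM sample to a dummy vector drawn beforehand without reference to the data. They are therefore oblivious and, by Proposition 1(a), $\epsilon/2$-DP.

**Case 1: $\sigma>L$.** Take $s=L$ and $r=\lceil J\sigma^2/4\rceil\le n/2$. The guard draws a dummy vector from $p$ conditioned on $\min_jD_j=0$, and adds an independent QM sample of size $n-r$.

Put $q=r/n\ge\sigma^2/(4\mu)$ and $\beta=1-q$. Let $Y$ be the frequency vector of the simple random sample in the regular branch. For $n_j\ge1$ and $y\le n_j$, (9) gives

$$\mathrm{Bi}(y;n_j,\beta)=\mathrm{Po}(y;\beta n_j)\frac{\mathrm{Po}(n_j-y;qn_j)}{\mathrm{Po}(n_j;n_j)}\le\frac e{\sqrt q}\,\mathrm{Po}(y;\beta n_j).$$

The resulting bound is trivial for $n_j=0$. By (9), (1) and Proposition 1(b),

$$\mathrm P(Y=y)\le(n+1)\prod_j\mathrm{Bi}(y_j;n_j,\beta)\le(C\sqrt\mu/\sigma)^JG(y).$$

Convolving with the conditioned dummy law gives

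$$M^0_{\vec n}\le\mathrm P(\min_jD_j=0)\,(C\sqrt\mu/\sigma)^J\,Q_{\vec n}.$$

Lemma 2(b) and (15) yield (16).

**Case 2: $\sigma\le L$.** Take $r=0$ and $s=\lfloor\sigma\rfloor-1$, so that $\sigma/2\le1+s\le\sigma$. For $t\in\mathbb N_0$ put

$$\psi(t)=\begin{cases}e^{-|t-a|/L},&L\text{ divides }t,\\L^{-1}e^{-|t-a|/L},&\text{otherwise.}\end{cases}$$

Then $\sum_t\psi(t)\le7$. The guard draws $D'$ with probability proportional to $\prod_j\psi(D'_j)$ among vectors with $|D'|\le m$. It then adds a QM sample of size $m-|D'|$.

Let $\vec m=\vec n+D$ with $D\in\mathcal F_{T,J}$ and $\min_jD_j=0$, so that $\Delta=\Delta(D)\ge a$. We bound $Q_{\vec n}(\vec m)$ from below by a single term. Let $u_j$ be the remainder of $D_j$ modulo $L$ if $n_j\ge L^2$, and let $u_j=0$ otherwise. Take $D'=D-u$ and the QM sample $\vec n+u$.

By (13) and the bounds on $L$,

$$\frac1L\sum_j|D'_j-a|\le\frac{2\Delta}L+2J\le\epsilon(\Delta-a)+4J .$$

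Since $u_j^2\le n_j$, (9) gives

$$\mathrm{Po}(n_j+u_j;n_j)\ge e^{-1}\mathrm{Po}(n_j;n_j)\ge e^{-2}(1+n_j)^{-1/2}.$$

The factor $L^{-1}$ in $\psi$ can occur only when $n_j<L^2$, and then $L^{-1}(1+n_j)^{-1/2}\ge L^{-2}$. Proposition 1(b) with $\beta=1$, followed by the inequality of arithmetic and geometric means, gives

$$Q_{\vec n}(\vec m)\ge C^{-J}e^{-\epsilon(\Delta-a)}\prod_j(n_j+L^4)^{-1/2}\ge C^{-J}e^{-\epsilon(\Delta-a)}(\mu+L^4)^{-J/2}.$$

Here $\mu+L^4\le Cb^4\mu$. On the other hand, Lemma 2(a) gives

$$M^0_{\vec n}(\vec m)=p(D)\le(1+s)(2/\sigma)^Je^{-\epsilon\Delta}.$$

Dividing and using (15) yields (16).

**Completion of (i) and (ii).** By (16), $\eta m^2\le(Cb^5e^{-b})^J$. For large $b$, Theorem 3 applies, and the dummy level is at most $a+s+1\le d$. In both cases $r/J\le C\sigma^2$ and $1+s\le2\sigma$. By (8) and Lemma 2(c), the risk is at most $C\sigma^2=Ce^{4b}\mu e^{-2g}$. This proves (i).

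At $g=\frac12\log\mu+2b$ we have $\sigma=1$, so Case 2 applies with $r=s=0$. By (15) and (16), each of $\eta$, $\eta m^2$ and $Je^{-\epsilon a/2}$ is at most $(Cb^5e^{-b/2})^J$. For large $b$, (8) and Lemma 2(d) bound the risk by $v_\epsilon+e^{-J}\le v_\epsilon+1/n$. This proves (ii).

**Proof of (iii).** Take

$$r=s=0,\qquad a=\lceil J(\log\mu+2b)/\epsilon\rceil,\qquad L=\mu+a/J+2/\epsilon\le Cb\mu.$$

The guard omits every individual and publishes dummies with law

$$Q(\vec m)\propto\exp\Big(-\frac1L\sum_j|m_j-a|\Big),\qquad\vec m\in\mathcal F_{m,J}.$$

It does not depend on the data, and its normalizing sum is at most $(1+2L)^J$. Let $\vec m=\vec n+D$ with $\Delta=\Delta(D)\ge a$. By (13),

$$\frac1L\sum_j|m_j-a|\le\frac{n+2\Delta}L\le3J+\epsilon(\Delta-a).$$

Lemma 2(a) gives $p(D)\le e^{-\epsilon\Delta}$. Therefore (7) holds with $\delta=(CL)^Je^{-\epsilon a}\le(Cbe^{-2b})^J$.

Both branches are without replacement, and $m\le(Cb)^J$. As in (ii), for large $b$ the dummy level is at most $a+1$ and the risk is at most $v_\epsilon+1/n$. Fixing $b$ completes the proof. □
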